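\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{S^m_b}
\newcommand{\D}{I^m_b}
\newcommand{\dist}[2]{\lVert #1-#2\rVert_1}
\newcommand{\vote}[2]{\langle #1,#2\rangle}

\title{Discrete Budget Aggregation:\\ Short Proofs of Two Impossibility Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two central impossibility theorems of Schmidt-Kraepelin, Suksompong, and Utke on dividing an integral budget among alternatives when voters have $\ell_1$ disutilities. For integral votes, they showed with a SAT solver that anonymity, truthfulness, and justified representation are incompatible for three voters, four alternatives, and a budget of three. We derive this from the fact that four alternatives form more than four pairs, and we do not need anonymity. For fractional votes, we prove directly, without the theory of dictatorial domains, that every onto and truthful mechanism with integral outputs is dictatorial if there are at least three alternatives. The original statement also covers two alternatives, where we show that it is false.
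\end{abstract}

\section{Introduction}

Your lab can afford three summer interns, and four projects are asking for help. You and two colleagues each write down how you would assign the interns. Each of you expects at least one intern to join a project that you support, and none of you wants to think about what the others will write. Is there a rule that meets both wishes?

This is an instance of \emph{discrete budget aggregation}, introduced by \citet{SSU25}. Voters propose divisions of a budget, and a mechanism must return a division in whole units. A mechanism is \emph{truthful} if no voter can bring the outcome closer to her ideal division by proposing a different one. Truthful mechanisms are plentiful when votes are integral, but \citet{SSU25} identified two limits. First, no anonymous and truthful mechanism satisfies \emph{justified representation (JR)}, which is the first wish in our example. Second, once votes may be fractional, a version of the Gibbard--Satterthwaite theorem applies \citep{Gib73,Sat75}.

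Both results take effort to verify. The proof of the first was extracted from a SAT formula; by the authors' count, it involves 45 profiles and 203 applications of truthfulness. The proof of the second rests on the five-page proof of a theorem of \citet{ACS03}, which has to be re-examined because the voters' rankings contain ties. In this paper, we prove both results from the definitions.

\subsection{Our Contributions}

Throughout, there are $n$ voters, $m$ alternatives, and a budget of $b$.

\paragraph{Integral Mechanisms: Proportionality.}
We show in two paragraphs that truthfulness and JR are incompatible for $n=3$, $m=4$, and $b=3$ (Theorem~\ref{thm:jr}). This is Theorem~4 of \citet{SSU25}, with the same parameters and without anonymity. A pigeonhole argument replaces the case analysis. The same proof works whenever $m>b\ge3$ and $b$ divides $n$ (Corollary~\ref{cor:jr}).

\paragraph{Fractional-Input Mechanisms.}
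We prove that every onto and truthful mechanism with fractional votes and integral outputs is dictatorial for $m\ge3$ and all $n$ and $b$ (Theorem~\ref{thm:dict}). The proof handles all $n$ at once and works with the votes themselves. It needs no reduction to two voters, no ordering of the allocations, and no translation into a domain of rankings. Theorem~7 of \citet{SSU25} states this result under the condition $(m-1)b\ge2$, which also admits $m=2$. That case has to be excluded, as it is false for every $n\ge2$ (Proposition~\ref{prop:two}).

\subsection{Related Work}

\citet{FPPV21} constructed a large class of truthful mechanisms for divisible budgets, and \citet{SSU25} adapted it to integral votes and outputs. We know of no other proofs of the two impossibility theorems of the latter paper.

The closest precedent for our proof of Theorem~\ref{thm:jr} is the work of \citet{Pet18} on approval-based committee voting. His computer-aided proof for three voters, four candidates, and three seats starts from a profile in which two voters approve one candidate each and the third approves the remaining two. It then follows a cycle through fourteen profiles. We use the same starting profile. Ballots that contain all candidates but one, and the copying of voters in Corollary~\ref{cor:jr}, also appear in his paper. Our new ingredient is the counting argument that takes the place of the cycle. His theorem does not apply to our model as it stands, since our votes must spend the entire budget and an alternative can receive several units. \citet{DDE23} gave a computer proof of a related impossibility for anonymous party-approval rules.

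Our proof of Theorem~\ref{thm:dict} has a classical outline: power over one pair of outcomes spreads to all pairs, and a Condorcet cycle then isolates a single voter. This is the method of decisive coalitions of \citet{Arr63} and \citet{Sen86}, which \citet{Nin18} applied to the Gibbard--Satterthwaite theorem. Pivotal voters go back to \citet{Bar83}. The idea of spreading power along pairs that can occupy the top two ranks is due to \citet{ACS03}, and the votes $\frac23x+\frac13y$ that realize such pairs are taken from \citet{SSU25}. Our contribution here is to carry out the classical argument directly on the integral allocations, where it is short and unaffected by ties.

\section{Model and Preliminaries}

Let $n,b\ge1$ and $m\ge2$ be integers, and write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. The voters are $[n]$, the alternatives are $[m]$, and $e_j$ is the $j$th unit vector. The sets of \emph{allocations} and of \emph{integral allocations} are
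\[
\C=\{v\in\mathbb{R}_{\ge0}^m \mid v_1+\dots+v_m=b\}
\qquad\text{and}\qquad
\D=\C\cap\mathbb{Z}^m .
\]
An allocation $v$ \emph{funds} alternative $j$ if $v_j>0$. Each voter $i$ casts a \emph{vote} $p_i\in\C$, and $P=(p_1,\dots,p_n)$ is called a \emph{profile}. A voter with vote $p$ \emph{prefers} $a$ to $a'$ if $\dist{p}{a}<\dist{p}{a'}$; thus, ``prefers'' is always strict. Since $p$ and $a$ have the same sum,
\begin{equation}\label{eq:overlap}
\dist{p}{a}=2\sum_{j\in[m]}\max(p_j-a_j,0)=2b-2\sum_{j\in[m]}\min(p_j,a_j).
\end{equation}
We call the last sum the \emph{overlap} of $p$ and $a$. Voters prefer larger overlap.

\paragraph{Mechanisms.}
An \emph{integral mechanism} is a function $\A\colon(\D)^n\to\D$, and a \emph{fractional-input mechanism} is a function $\A\colon(\C)^n\to\D$. \citet{SSU25} define a mechanism as a family of such functions, one for each triple $(n,m,b)$. Our results apply to each member of a family separately.

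\paragraph{Truthfulness.}
A mechanism $\A$ is \emph{truthful} if $\dist{p_i}{\A(P)}\le\dist{p_i}{\A(P')}$ whenever $P$ and $P'$ are profiles in its domain that differ only in the vote of voter $i$, and $p_i$ is her vote in $P$.

\medskip
Both proofs use the following standard consequence of truthfulness. We say that a vote \emph{favors} a set $X\subseteq\D$ if it prefers every element of $X$ to every element of $\D\setminus X$.

\begin{lemma}\label{lem:switch}
Let $\A$ be a truthful mechanism of either type, and let $\A(P)\in X$. If some voters switch to votes that favor $X$, then the outcome remains in $X$.
\end{lemma}

\begin{proof}
Let the voters switch one at a time. If some switch took the outcome out of $X$, then a voter whose true vote is the new one would gain by reporting the old one.
\end{proof}

\section{Integral Mechanisms: Proportionality}\label{sec:jr}

We begin with the representation axiom, in the form used by \citet{SSU25}.

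\paragraph{Justified Representation \citep{ABC17}.}
A group of at least $n/b$ voters is \emph{cohesive} if some alternative is funded by all of their votes. A mechanism satisfies \emph{JR} if, for every profile and every cohesive group, the outcome has positive overlap with the vote of some member of the group.

\begin{theorem}\label{thm:jr}
For $n=3$, $m=4$, and $b=3$, no integral mechanism satisfies truthfulness and JR.
\end{theorem}

\begin{proof}
Suppose that $\A$ satisfies both axioms. As $n=b$, JR says that the outcome has positive overlap with every vote. We write integral allocations as words, so that $xxy$ gives two units to alternative $x$ and one to $y$. For an alternative $w$, let $\bar w$ be the allocation that gives one unit to each of the other three.

\medskip\noindent
\textbf{Step 1.} \emph{For each alternative $w$, the outcome $\A(\bar w,\bar w,www)$ funds all alternatives except one, which we call $\varphi(w)$, and $\varphi(w)\ne w$.}
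Write $\bar w=xyz$. By JR, $\A(xxx,yyy,www)=xyw$. This outcome belongs to the set of integral allocations that fund at least two of $x,y,z$, and the vote $\bar w$ favors this set. By Lemma~\ref{lem:switch}, $\A(\bar w,\bar w,www)$ also funds at least two of $x,y,z$. By JR, its third unit goes to $w$.

\medskip\noindent
\textbf{Step 2.} \emph{Voter $3$ can manipulate.}
There are six pairs of alternatives, and at most four of them have the form $\{w,\varphi(w)\}$. Hence, there is a pair $\{z,w\}$ with $\varphi(w)\ne z$ and $\varphi(z)\ne w$. Let $x,y$ be the other two alternatives, and let $q$ be an integral vote that funds exactly $z$ and $w$. By JR, $\A(xxx,yyy,q)$ is $xyz$ or $xyw$. Our conditions are symmetric in $z$ and $w$, so we may assume that it is $xyz=\bar w$. Since the vote $\bar w$ favors $\{\bar w\}$, Lemma~\ref{lem:switch} gives
\[
\A(\bar w,\bar w,q)=\bar w,
\]
which has overlap $1$ with $q$. If voter $3$ reports $www$ instead, then the outcome funds both $w$ and $z$, because $\varphi(w)\notin\{w,z\}$. Her overlap rises to $2$, contradicting truthfulness.
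\end{proof}

The axiom EJR+ of \citet{BP23} implies JR. Therefore, Theorem~\ref{thm:jr} also yields Theorem~5 of \citet{SSU25}, the incompatibility of truthfulness and EJR+, without its additional assumption of range-respect.

Larger parameters require no new idea.

\begin{corollary}\label{cor:jr}
If $m>b\ge3$ and $b$ divides $n$, then no integral mechanism satisfies truthfulness and JR.
\end{corollary}

\begin{proof}
Fix a set $B$ of $b+1$ alternatives, and for $w\in B$ let $\bar w$ give one unit to each element of $B\setminus\{w\}$. Split the voters into $b$ groups of size $n/b$. Whenever the members of a group cast the same vote, JR makes the outcome overlap with it. We repeat the proof above, with the first $b-1$ groups in place of voters $1$ and $2$ and the last group in place of voter $3$.

In Step~1, the last group votes $be_w$. The others start with votes $be_x$ for $b-1$ distinct alternatives $x\in B\setminus\{w\}$ and then switch to $\bar w$. The resulting outcome funds $w$ and at least $b-1$ other elements of $B$, so it funds all elements of $B$ except one, $\varphi(w)\ne w$.

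In Step~2, a pair $\{z,w\}\subseteq B$ as before exists because $\binom{b+1}{2}>b+1$. The last group votes $q$, and the others start with the votes $be_x$ for $x\in B\setminus\{z,w\}$. As before, we may assume that the outcome is $\bar w$, and it remains $\bar w$ when the first $b-1$ groups switch to $\bar w$. The overlap of the outcome with $q$ is now $1$, whereas it is $2$ if the last group votes $be_w$. This contradicts Lemma~\ref{lem:switch}, since $q$ favors the set of integral allocations with which it has overlap at least $2$.
\end{proof}

The condition $m>b$ is necessary: if $m\le b$, then a constant mechanism that funds every alternative is truthful and satisfies JR.

\section{Fractional-Input Mechanisms}\label{sec:dict}

We now allow fractional votes. In this section, $x$, $y$, and $z$ denote integral allocations.

\paragraph{Onto.}
A fractional-input mechanism is \emph{onto} if every element of $\D$ is the outcome of some profile.

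\paragraph{Dictatorial.}
A fractional-input mechanism $\A$ is \emph{dictatorial} if there is a voter $k$ such that, for every profile $P$, the outcome $\A(P)$ minimizes $\dist{p_k}{a}$ over all $a\in\D$.

\subsection{Adjacent Allocations}

Let $c$ be a nonnegative integer vector with sum $b-1$, let $\lambda$ be a probability vector on $[m]$, and consider the vote $p=c+\lambda$. Its distance to $c+e_j$ is $2(1-\lambda_j)$. Every integral allocation $a$ that is not of this form has a coordinate with $a_i\le c_i-1\le p_i-1$, so its distance to $p$ is at least $2$ by \eqref{eq:overlap}. Consequently:
\begin{equation}\label{eq:rank}
\parbox{0.85\textwidth}{The vote $c+\lambda$ prefers the allocations $c+e_j$ with $\lambda_j>0$ to all other integral allocations, and ranks them in decreasing order of $\lambda_j$.}
\end{equation}

We call $x,y\in\D$ \emph{adjacent}, or \emph{neighbors}, if $\dist{x}{y}=2$. Equivalently, $x=c+e_i$ and $y=c+e_j$ for some $c$ as above and some $i\ne j$. By \eqref{eq:rank}, the vote
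\[
\vote{x}{y}=\tfrac23x+\tfrac13y
\]
then favors both $\{x\}$ and $\{x,y\}$.

\subsection{Truthful Fractional-Input Mechanisms}

\begin{theorem}\label{thm:dict}
For $m\ge3$ and all $n,b\ge1$, every onto and truthful fractional-input mechanism is dictatorial.
\end{theorem}

\begin{proof}
Let $\A$ be onto and truthful. Applying Lemma~\ref{lem:switch} to a profile whose outcome lies in $X$, we obtain:
\begin{equation}\label{eq:unan}
\text{If all votes favor a nonempty set $X\subseteq\D$, then the outcome lies in $X$.}
\end{equation}
For a coalition $N\subseteq[n]$, write $N^c=[n]\setminus N$. For adjacent $x$ and $y$, we say that $N$ \emph{wins} $(x,y)$ if the outcome is $x$ when $N$ votes $\vote{x}{y}$ and $N^c$ votes $\vote{y}{x}$. By \eqref{eq:unan}, this outcome is $x$ or $y$, so
\begin{equation}\label{eq:comp}
\text{$N$ wins $(x,y)$ if and only if $N^c$ does not win $(y,x)$.}
\end{equation}

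\medskip\noindent
\textbf{Step 1.} \emph{Let $x$ and $y$ be adjacent. If some profile has outcome $x$ although all voters in $N^c$ prefer $y$ to $x$, then $N$ wins $(x,y)$.}

Let the voters in $N^c$ switch to $\vote{y}{x}$ one at a time. By Lemma~\ref{lem:switch}, the outcome stays in $\{x,y\}$. It cannot change from $x$ to $y$, as the switch would then be a profitable misreport. So the outcome is still $x$, and by Lemma~\ref{lem:switch} it remains $x$ when $N$ switches to $\vote{x}{y}$.

\medskip\noindent
\textbf{Step 2.} \emph{Every coalition wins either all ordered pairs of adjacent allocations or none.}

Let $x,y,z$ be pairwise adjacent, and suppose that $N$ wins $(x,y)$. If everyone votes $\vote{y}{z}$, the outcome is $y$ by \eqref{eq:unan}. After $N$ switches to $\vote{x}{y}$, it is $x$ or $y$ by Lemma~\ref{lem:switch}. If it were $y$, then $N^c$ would win $(y,x)$ by Step~1, contrary to \eqref{eq:comp}. Hence it is $x$. As the voters in $N^c$ prefer $z$ to $x$, Step~1 shows that $N$ wins $(x,z)$.

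Now take any two neighbors $x-e_j+e_i$ and $x-e_{j'}+e_{i'}$ of $x$. Since $m\ge3$, we can choose $h\notin\{j,j'\}$. The sequence
\[
x-e_j+e_i,\qquad x-e_j+e_h,\qquad x-e_{j'}+e_h,\qquad x-e_{j'}+e_{i'}
\]
consists of neighbors of $x$, and consecutive terms are equal or adjacent. By the previous paragraph, a coalition that wins $(x,y)$ for one neighbor $y$ of $x$ therefore does so for all neighbors. In this case, we say that it wins \emph{at} $x$.

Finally, adjacent allocations $x=c+e_i$ and $z=c+e_j$ have a common neighbor $y=c+e_h$, where $h\notin\{i,j\}$. By \eqref{eq:comp}, each of the statements ``$N$ wins at $x$'' and ``$N$ wins at $z$'' is equivalent to ``$N^c$ does not win at $y$''. Since any two integral allocations are joined by a path of adjacent ones, $N$ wins everywhere or nowhere.

We call $N$ \emph{winning} if it wins everywhere. By \eqref{eq:comp}, exactly one of $N$ and $N^c$ is winning.

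\medskip\noindent
\textbf{Step 3.} \emph{Some coalition $\{k\}$ is winning.}

By \eqref{eq:unan}, $[n]$ is winning, so $\emptyset$ is not. Let $k\ge1$ be minimal such that $[k]$ is winning. Then neither $N_1=[k-1]$ nor $N_3=[k]^c$ is winning; let $N_2=\{k\}$. With $c=(b-1)e_1$, let $x=c+e_1$, $y=c+e_2$, and $z=c+e_3$. Let $N_1$, $N_2$, and $N_3$ vote
\[
\tfrac16(3x+2y+z),\qquad \tfrac16(3y+2z+x),\qquad\text{and}\qquad \tfrac16(3z+2x+y),
\]
respectively. By \eqref{eq:rank}, their rankings begin with $(x,y,z)$, $(y,z,x)$, and $(z,x,y)$. So the outcome is $x$, $y$, or $z$ by \eqref{eq:unan}. All voters outside $N_1$ prefer $z$ to $x$, all voters outside $N_2$ prefer $x$ to $y$, and all voters outside $N_3$ prefer $y$ to $z$. Whichever the outcome is, Steps~1 and~2 show that one of $N_1,N_2,N_3$ is winning. It must be $N_2$.

\medskip\noindent
\textbf{Step 4.} \emph{Voter $k$ is a dictator.}

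Suppose that voter $k$ casts an integral vote $a$ and the outcome is $x\ne a$. Choose $i$ and $j$ with $x_i<a_i$ and $x_j>a_j$. Then voter $k$ prefers the neighbor $y=x-e_j+e_i$ to $x$. By Step~1, $\{k\}^c$ wins $(x,y)$, which is impossible because $\{k\}$ is winning. Thus, whatever the others vote, voter $k$ obtains any $a\in\D$ by reporting it. By truthfulness, the outcome is always an element of $\D$ closest to her vote.
\end{proof}

It remains to discuss $m=2$, which the condition $(m-1)b\ge2$ of \citet{SSU25} admits for $b\ge2$. Their proof that the induced domain is linked uses a third alternative. With two alternatives, preferences are single-peaked, and a generalized median rule \citep{Mou80} gives a counterexample.

\begin{proposition}\label{prop:two}
For $m=2$, $n\ge2$, and $b\ge1$, there is an onto and truthful fractional-input mechanism that is not dictatorial.
\end{proposition}

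\begin{proof}
Let $r_i$ be the integer nearest to the first coordinate $p_{i,1}$ of $p_i$, with ties rounded down. Return $(t,b-t)$ for $t=\min_i r_i$. This mechanism is onto, as it returns $a\in\D$ when everyone votes $a$. No voter is a dictator: if she votes $(b,0)$ and another voter votes $(0,b)$, the outcome is $(0,b)$.

The disutility of voter $i$ is $2|p_{i,1}-t|$. If $t=r_i$, this is as small as possible. Otherwise, $t\le r_i-1<p_{i,1}$ and the minimum is attained by another voter, so a misreport cannot increase $t$. Hence, the mechanism is truthful.
\end{proof}

Letting voter $1$ dictate for all other parameters extends this example to an onto and truthful family of functions. For $n=1$, every onto and truthful mechanism is trivially dictatorial. Apart from this case, Theorem~\ref{thm:dict} therefore covers all parameters for which the original statement holds.

\section{Conclusion and Future Work}

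We have derived two impossibility theorems of discrete budget aggregation from one elementary property of truthful mechanisms. The conflict between truthfulness and JR reduces to counting pairs of alternatives and does not depend on anonymity. The dictatorship theorem, for three or more alternatives, follows from a direct argument about winning coalitions.

Corollary~\ref{cor:jr} does not address a budget of two, or numbers of voters that are not multiples of the budget, and it would be good to have a complete picture. It is also natural to ask whether a similar count can replace the computer proof of \citet{DDE23} for party-approval elections and remove anonymity there, as those authors conjecture is possible.

\begin{thebibliography}{99}\small

\bibitem[Arrow(1963)]{Arr63}
K.~J. Arrow. \emph{Social Choice and Individual Values}. Wiley, 2nd edition, 1963.

\bibitem[Aswal et~al.(2003)]{ACS03}
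N.~Aswal, S.~Chatterji, and A.~Sen. Dictatorial domains. \emph{Economic Theory}, 22(1):45--62, 2003.

\bibitem[Aziz et~al.(2017)]{ABC17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh. Justified representation in approval-based committee voting. \emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem[Barber\`a(1983)]{Bar83}
S.~Barber\`a. Strategy-proofness and pivotal voters: A direct proof of the Gibbard--Satterthwaite theorem. \emph{International Economic Review}, 24(2):413--417, 1983.

\bibitem[Brill and Peters(2023)]{BP23}
M.~Brill and J.~Peters. Robust and verifiable proportionality axioms for multiwinner voting. In \emph{Proceedings of EC}, 2023.

\bibitem[Delemazure et~al.(2023)]{DDE23}
T.~Delemazure, T.~Demeulemeester, M.~Eberl, J.~Israel, and P.~Lederer. Strategyproofness and proportionality in party-approval multiwinner elections. In \emph{Proceedings of AAAI}, 2023. arXiv:2211.13567.

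\bibitem[Freeman et~al.(2021)]{FPPV21}
R.~Freeman, D.~M. Pennock, D.~Peters, and J.~Wortman Vaughan. Truthful aggregation of budget proposals. \emph{Journal of Economic Theory}, 193:105234, 2021.

\bibitem[Gibbard(1973)]{Gib73}
A.~Gibbard. Manipulation of voting schemes: A general result. \emph{Econometrica}, 41(4):587--601, 1973.

\bibitem[Moulin(1980)]{Mou80}
H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35(4):437--455, 1980.

\bibitem[Ninjbat(2018)]{Nin18}
U.~Ninjbat. A missing proof of the Gibbard--Satterthwaite theorem. \emph{Hitotsubashi Journal of Economics}, 59(1), 2018.

\bibitem[Peters(2018)]{Pet18}
D.~Peters. Proportionality and strategyproofness in multiwinner elections. In \emph{Proceedings of AAMAS}, 2018. Revised version: arXiv:2104.08594.

\bibitem[Satterthwaite(1975)]{Sat75}
M.~A. Satterthwaite. Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions. \emph{Journal of Economic Theory}, 10(2):187--217, 1975.

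\bibitem[Schmidt-Kraepelin et~al.(2025)]{SSU25}
U.~Schmidt-Kraepelin, W.~Suksompong, and M.~Utke. Discrete budget aggregation: Truthfulness and proportionality. In \emph{Proceedings of IJCAI}, pages 4040--4047, 2025. Theorem numbers refer to arXiv:2505.05708.

\bibitem[Sen(1986)]{Sen86}
A.~K. Sen. Social choice theory. In \emph{Handbook of Mathematical Economics}, volume~3. North-Holland, 1986.

\end{thebibliography}

\end{document}
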